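# A Short Proof of Convergence for Rényi Divergence Deep Mutual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Huang et al. that Stochastic Gradient Descent (SGD) for Rényi Divergence Deep Mutual Learning reaches an expected squared gradient norm of $\mathcal O(1/\sqrt T)+\mathcal O(1)$ on nonconvex tasks. We track only the base loss, which does not depend on the peers, and recover the gradient of the full loss by expanding one square. No second derivative of the divergence is taken, and the change of objective between iterations never has to be estimated. The argument needs one smoothness assumption fewer, allows larger learning rates, and also controls the gradient of the base loss. For orders $\alpha\ge1$, the original bound holds with implied constant one and with its bias term at least halved. For $0<\alpha<1$, we give the implied constant explicitly and show that it cannot be made absolute.

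## 1 Introduction

When several models learn from one another, each of them optimizes a loss that the others keep changing. Deep Mutual Learning (DML) [12] is a standard example: every student fits the labels and is also penalized for disagreeing with its peers. Huang et al. [5] measure the disagreement by the Rényi divergence and call the resulting paradigm RDML. Their main theorem [5, Theorem 2] states that $T$ iterations of SGD bring the smallest squared gradient norm of each student to $\mathcal O(1/\sqrt T)$ in expectation, up to an explicit constant bias.

Their proof follows the full loss. It bounds the gradient and the Hessian of the divergence, deduces that the full loss is smooth, splits each iteration into two sub-loops, and estimates a drift term that does not telescope.

Of these steps, only the gradient bound is needed. Let $u$ be the gradient of the base loss and $G$ that of the full loss. To first order, an SGD step decreases the base loss in expectation by the learning rate times $\langle u,G\rangle$, and these decreases telescope. Moreover, $G-u$ is the gradient of the divergence loss, which is bounded. The theorem then follows from
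$$
\|G\|^2+\|u\|^2=2\langle u,G\rangle+\|G-u\|^2. \tag{1}
$$
This identity is a standard tool for biased and inexact gradient methods [1, 7], where the aim is to bound $\|u\|^2$. Our observation is that, in RDML, the other square is exactly the quantity in the theorem.

This paper contributes: 1) a short, self-contained proof of the theorem for every order $\alpha\ge0$, under weaker assumptions and with explicit constants; 2) an example showing that our implied constant for $0<\alpha<1$ has the right order. The same example exposes errors in two intermediate estimates of [5], neither of which we use.

## 2 Deep Mutual Learning

We keep the notation of [5] where possible. The dataset $\mathcal D$ consists of $N$ points $d=(x,y)$, and there are $M$ classes and $K\ge2$ students. The peers of student $k$ form the set $\mathbf s_{\neg k}=\{1,\dots,K\}\setminus\{k\}$. Given an input $x$ and a parameter $\theta\in\Theta\subseteq\mathbb R^h$, student $k$ outputs a probability vector
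$$
\mathbb P_k(x,\theta)=\big(p_k(m\mid x,\theta)\big)_{1\le m\le M}.
$$
Different students may use different models. All norms are Euclidean.

### 2.1 Rényi Divergence Deep Mutual Learning

For a data point $d=(x,y)$ and a peer $j$ with current parameter $\theta_j$, the loss of student $k$ is
$$
\mathcal L_k(d,j,\theta)=\mathcal L_k^{base}(d,\theta)+D_\alpha\big[\mathbb P_j(x,\theta_j)\,\|\,\mathbb P_k(x,\theta)\big].
$$
A typical base loss is the cross entropy $-\log p_k(y\mid x,\theta)$, but the analysis does not require this choice. We write $\mathcal L_k^{base}(\theta)$ and $\mathcal L_k(\theta)$ for the uniform averages over $d\in\mathcal D$ and $j\in\mathbf s_{\neg k}$. Gradients are taken in $\theta$ with the peers held fixed.

**Rényi Divergence.** For positive probability vectors $p,q$ and an order $\alpha\ge0$ with $\alpha\ne1$, the divergence is [10]
$$
D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_m p_m^\alpha q_m^{1-\alpha}.
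$$
We include the limiting case $D_1(p\|q)=\sum_m p_m\log(p_m/q_m)$, which gives ordinary DML.

## 3 Properties of RDML

This section describes the algorithm and states the results. Complete proofs are in the Appendix.

> **Algorithm 1: SGD for RDML [5].** Fix initial parameters $\theta_{1,1},\dots,\theta_{K,1}$. For $t=1,\dots,T$ and $k=1,\dots,K$, draw a fresh uniform pair $(d,j)\in\mathcal D\times\mathbf s_{\neg k}$ and set
> $$\theta_{k,t+1}=\theta_{k,t}-\eta_t\nabla\mathcal L_k(d,j,\theta_{k,t}).$$

Let $\mathcal F_{k,t}$ be the history just before student $k$ draws its pair at time $t$. It determines the current parameters of all students. Since differentiation commutes with a finite average,
$$
\mathbb E\big[\nabla\mathcal L_k(d,j,\theta_{k,t})\,\big|\,\mathcal F_{k,t}\big]=\nabla\mathcal L_k(\theta_{k,t}). \tag{2}
$$

### 3.1 Convergence Guarantee

We take $\Theta$ to be convex, to have nonempty interior, and to contain the iterates. This convention is implicit in [5], where the updates are unprojected and the mean value theorem is applied on $\Theta$. As in [5], the base loss has a finite minimum $\mathcal L^{base}_{k,*}$, and we put $\Delta_k=\mathcal L_k^{base}(\theta_{k,1})-\mathcal L_{k,*}^{base}$.

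**Assumption 1.** There are $L>0$ and $\tau\in(0,1)$ such that every map $\theta\mapsto p_k(m\mid x,\theta)$ is continuously differentiable, $L$-Lipschitz, and at least $\tau$ on $\Theta$.

**Assumption 2.** For all $k$ and $d$, the gradient $\nabla\mathcal L_k^{base}(d,\cdot)$ exists and is $V$-Lipschitz on $\Theta$.

**Assumption 3.** For all $k$ and $t$, we have $\mathbb E\|\nabla\mathcal L_k^{base}(d,\theta_{k,t})\|^2\le\tilde\sigma^2$.

Huang et al. also assume that each $\nabla p_k(m\mid x,\cdot)$ is $H$-Lipschitz, which we do not need. Their constants are
$$
\varphi=L\min\Big\{\frac1\tau,\ \frac{M}{(\tau e^{(M-1)\tau})^\alpha}\Big\},\qquad
\sigma^2=2\tilde\sigma^2+2\varphi^2,
$$
and $W=V+|\alpha-1|\varphi^2+\alpha L^2+\tau H$. Their theorem asserts that, for $\eta_t=\eta/\sqrt T$ with $0<\eta\le1/W$,
$$
\mathbb E\Big[\min_{t\le T}\|\nabla\mathcal L_k(\theta_{k,t})\|^2\Big]=\mathcal O(B_T),\qquad
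B_T:=\frac{2\Delta_k}{\eta\sqrt T}+\frac{\sigma^2}{\sqrt T}+2\max(\varphi\tilde\sigma,\varphi^2). \tag{3}
$$
To make the implied constant explicit, we define
$$
\kappa=\begin{cases}\tau^{-\min(\alpha,\,1-\alpha)}&\text{if }0\le\alpha<1,\\ 1&\text{if }\alpha\ge1.\end{cases}
$$
The proof uses just one property of the divergence.

**Lemma 1.** *Under Assumption 1, for all $j,k,x$ and all $\theta_j,\theta\in\Theta$,*
$$
\big\|\nabla_\theta D_\alpha[\mathbb P_j(x,\theta_j)\,\|\,\mathbb P_k(x,\theta)]\big\|\le\kappa\varphi .
$$

Combining it with (1) gives the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\alpha\ge0$ and $T\ge1$. Run Algorithm 1 with $\eta_t=\eta/\sqrt T$, where $0<\eta\le1/V$. Then every student $k$ satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla\mathcal L_k(\theta_{k,t})\|^2+\|\nabla\mathcal L_k^{base}(\theta_{k,t})\|^2\Big]
\le\frac{2\Delta_k}{\eta\sqrt T}+\kappa^2\Big(\frac{\sigma^2}{\sqrt T}+\varphi^2\Big). \tag{4}
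$$
*In particular,*
$$
\mathbb E\Big[\min_{t\le T}\|\nabla\mathcal L_k(\theta_{k,t})\|^2\Big]\le\kappa^2B_T=\mathcal O\Big(\frac1{\sqrt T}\Big)+\mathcal O(1). \tag{5}
$$

Since $W\ge V$, Theorem 1 proves (3) for every order and every learning rate allowed in [5]. The bias in (4) is also independent of $\tilde\sigma$. For $\alpha\ge1$ it equals $\varphi^2$, which is at most half the bias term in $B_T$.

### 3.2 Size of the Implied Constant

The constant $\kappa^2$ depends only on $\alpha$ and $\tau$, and it exceeds one only when $0<\alpha<1$. In that range, no proof of (3) can avoid it.

**Proposition 1.** *Let $0<\alpha<1$, $\tau^\alpha\le1/8$, and $T\ge1$. There are an instance with cross entropy base loss satisfying all the assumptions of [5], and an $\eta\in(0,1/W]$, for which student 1 has*
$$
\mathbb E\Big[\min_{t\le T}\|\nabla\mathcal L_1(\theta_{1,t})\|^2\Big]\ge10^{-4}\kappa^2B_T>0 .
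$$

Thus the best constant for which (3) holds uniformly over instances and admissible learning rates has order $\kappa^2$ as $\tau\to0$.

**Remark 1.** The supplement of [5] states Lemma 1 without $\kappa$. Its derivation drops a factor $1/Z$, where $Z=\sum_m p_m^\alpha q_m^{1-\alpha}$, and this is justified for $\alpha\ge1$ but not for $0<\alpha<1$. In addition, the full loss need not be $W$-smooth, contrary to [5, Theorem 1]. Appendix B gives a counterexample to both statements. Theorem 1 shows that the conclusion (3) is nevertheless correct, with implied constant $\kappa^2$.

## 4 Related Work

DML was introduced by Zhang et al. [12]. RDML and its convergence theorem are due to Huang et al. [5], and we know of no earlier proof of that theorem besides theirs. The gradient computation in Lemma 1 follows their supplement, with the normalizing factor restored. A similar weighted gradient formula appears in Rényi variational inference [6].

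The descent argument uses established techniques. Averaging the descent inequality [9] is the usual way to analyze nonconvex SGD [4]. The closest analysis is that of Ajalloeian and Stich [1], who bound the gradient of a fixed objective when the updates carry a bias depending on the current iterate. Keeping both squares of (1) is also familiar, for instance from the analysis of PAGE [7]. Huang et al. distinguish their time-varying objectives from the biased gradient setting. Our proof shows that the biased gradient calculation applies once the base loss is taken as the objective, and that it bounds the gradient of the time-varying loss as well.

Similar viewpoints have been used for other soft targets. Xu et al. [11] analyze label smoothing as biased SGD on the original loss. Dao et al. [2] apply biased SGD bounds to distillation from an independent teacher. More recently, Lanier et al. [8] bound the gradient of a Kullback–Leibler distillation term in decentralized learning, and Fang et al. [3] study peer-to-peer distillation through a Lyapunov function that includes a consensus error.

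## 5 Conclusion

The convergence guarantee for RDML follows from a first-derivative bound on the divergence, the descent inequality for the base loss, and the identity (1). Smoothness of the divergence plays no role. The proof also never uses the rule by which the peers are updated, so it applies unchanged to any peers whose parameters lie in $\Theta$ and are fixed before the student draws its sample. It would be useful to determine when the actual dynamics of the peers force the bias to vanish.

## Appendix A: Analysis of the Convergence Guarantee

### A.1 Gradient of the Divergence

*Proof of Lemma 1.* Write $p=\mathbb P_j(x,\theta_j)$ and $q=\mathbb P_k(x,\theta)$, and set $r_m=(p_m/q_m)^\alpha$ and $Z=\sum_m r_mq_m$. Assumption 1 gives $\|\nabla q_m\|\le L$. For every $\alpha\ge0$, including $\alpha=1$, the chain rule yields
$$
\nabla D_\alpha(p\|q)=-\frac1Z\sum_m r_m\nabla q_m,
\qquad\text{so}\qquad
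\|\nabla D_\alpha(p\|q)\|\le\frac LZ\sum_m r_m. \tag{6}
$$
We compare this with each of the two terms in the definition of $\varphi$.

First, $Z\ge\tau\sum_m r_m$, so the norm is at most $L/\tau\le\kappa L/\tau$.

Second, $p_m\le1-(M-1)\tau\le e^{-(M-1)\tau}$ and $q_m\ge\tau$, so $\sum_m r_m\le M(\tau e^{(M-1)\tau})^{-\alpha}$. It remains to check that $Z\ge1/\kappa$. For $\alpha\ge1$, Jensen's inequality gives $Z\ge(\sum_m p_m)^\alpha=1$. For $\alpha<1$, each term $p_m^\alpha q_m^{1-\alpha}$ is at least $\tau^\alpha q_m$ and at least $\tau^{1-\alpha}p_m$. Summing gives $Z\ge\max(\tau^\alpha,\tau^{1-\alpha})=1/\kappa$. ∎

### A.2 Convergence of the Algorithm

*Proof of Theorem 1.* Fix $k$, put $\gamma=\eta/\sqrt T$, and abbreviate
$$
f_t=\mathcal L_k^{base}(\theta_{k,t}),\quad
u_t=\nabla\mathcal L_k^{base}(\theta_{k,t}),\quad
G_t=\nabla\mathcal L_k(\theta_{k,t}),\quad
g_t=\nabla\mathcal L_k(d,j,\theta_{k,t}).
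$$
The vector $G_t-u_t$ is an average of divergence gradients, while $g_t$ is a sampled base gradient plus one divergence gradient. Lemma 1 and Assumption 3 therefore give
$$
\|G_t-u_t\|\le\kappa\varphi,\qquad
\mathbb E\|g_t\|^2\le2\tilde\sigma^2+2\kappa^2\varphi^2\le\kappa^2\sigma^2 .
$$
Integrating the $V$-Lipschitz gradient of $\mathcal L_k^{base}$ along the step $-\gamma g_t$ gives the descent inequality
$$
f_{t+1}\le f_t-\gamma\langle u_t,g_t\rangle+\tfrac12V\gamma^2\|g_t\|^2 .
$$
Since $u_t$ is determined by $\mathcal F_{k,t}$, (2) gives $\mathbb E\langle u_t,G_t\rangle=\mathbb E\langle u_t,g_t\rangle$. Hence, by (1),
$$
\begin{aligned}
\mathbb E\big[\|G_t\|^2+\|u_t\|^2\big]
&=2\,\mathbb E\langle u_t,g_t\rangle+\mathbb E\|G_t-u_t\|^2\\
&\le\frac2\gamma\,\mathbb E[f_t-f_{t+1}]+V\gamma\kappa^2\sigma^2+\kappa^2\varphi^2 .
\end{aligned}
$$
Averaging over $t=1,\dots,T$ and using $f_1-f_{T+1}\le\Delta_k$ and $V\gamma\le1/\sqrt T$ proves (4). A minimum is at most an average and $\kappa\ge1$, so (5) follows. ∎

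## Appendix B: Necessity of the Implied Constant

This section is not needed for Theorem 1.

*Proof of Proposition 1.* Note that $\tau\le\tau^\alpha\le1/8$. Take $K=2$, $M=3$, $\Theta=(\tau,3\tau)$, a single data point with label 3, and
$$
\mathbb P_1(x,\theta)=\big(\theta,\ \tfrac12-\theta,\ \tfrac12\big),\qquad
\mathbb P_2(x,\theta)=(1-2\tau,\ \tau,\ \tau).
$$
Start both students at $2\tau$. Student 2 never moves, and the run is deterministic. All probabilities are at least $\tau$ and both cross entropy losses are constant. The assumptions thus hold with $L=V=H=1$ and $\tilde\sigma=0$, and $\Delta_1=0$. Consequently $0<B_T\le4\varphi^2$ and $\varphi\le3\tau^{-\alpha}$.

For student 1 at $\theta=2\tau$, the quantities in (6) satisfy
$$
r_1=\Big(\frac{1-2\tau}{2\tau}\Big)^\alpha\ge\frac38\tau^{-\alpha},\qquad
r_2\le1\le\frac18\tau^{-\alpha},\qquad
Z\le(2\tau)^{1-\alpha}+2\tau^\alpha\le\frac4\kappa .
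$$
Therefore
$$
|\mathcal L_1'(2\tau)|=\frac{r_1-r_2}{Z}\ge\frac{\kappa\tau^{-\alpha}}{16}\ge\frac{\kappa\varphi}{48}. \tag{7}
$$
By continuity, there is a $\delta\in(0,\tau)$ such that $|\mathcal L_1'|\ge\kappa\varphi/50$ on $I=[2\tau-\delta,2\tau+\delta]$. Choose $\eta=\min\{1/W,\ \delta/(\kappa\varphi\sqrt T)\}$. By Lemma 1, each step has length at most $\delta/T$, so all iterates stay in $I$. It follows that
$$
\min_{t\le T}|\mathcal L_1'(\theta_{1,t})|^2\ge\frac{\kappa^2\varphi^2}{2500}\ge10^{-4}\kappa^2B_T .\qquad∎
$$

*Details for Remark 1.* In this instance, $\mathcal L_1'$ is the derivative of the divergence alone. By (7), its magnitude exceeds $\varphi$ once $\tau$ is small enough that $\kappa>48$.

For the smoothness claim, take the same models with $\alpha=1$ and $\tau=1/8$. Then $W=2+\tau<3$, whereas
$$
\mathcal L_1''(2\tau)\ge\frac{1-2\tau}{(2\tau)^2}=12 .
$$
Both $W$ and $\mathcal L_1''(2\tau)$ are continuous in $\alpha$, so $W$-smoothness also fails for all $\alpha$ sufficiently close to 1.
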